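# THE WORST-CASE DELAY OF POOLED CUSUM SCORES IN MULTI-STREAM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to monitor many data streams is to compute CUSUM scores on each stream, and to stop when an increasing function of the scores is large. Chan (2017) showed that one such rule detects sparse normal mean shifts with minimum delay, provided that the change does not occur in an initial period. We ask whether this proviso can be removed by a better function, or by using more CUSUM scores per stream. In general it cannot, and we find the smallest worst-case delay over all such rules. In the domain where unrestricted rules detect immediately, this delay is a staircase with infinitely many steps. In the logarithmic domain, the Donoho–Ingster–Jin constant is replaced by the constant of the max test. We also find the shortest initial period that restores optimality, and the worst-case delay of Chan's rule. Finally we show that the loss disappears, with no extra storage, when the scores are used as weights on the next observations.

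## 1. Introduction

Suppose that $N$ data streams are monitored, and that at an unknown time a small fraction of them undergo a mean shift. On a single stream the CUSUM test needs one stored number, and is asymptotically optimal under the worst-case criterion of Lorden [9]. It is therefore natural to keep CUSUM scores on each stream and to pool them.

Mei [13] pools by summing. Liu, Zhang and Mei [8] sum thresholded scores or the largest few scores, and Banerjee and Fellouris [1] use ordered scores; see also Fellouris and Sokolov [4]. The optimality theory for these rules is mainly for $N$ fixed.

Chan [2] lets $N\to\infty$ and finds the minimum detection delay. He attains it with a window-limited rule that modifies that of Xie and Siegmund [19]. He also attains it with a sum of transformed CUSUM scores, but only for changes occurring after an initial period of order $\log N$. He explains that the scores of the unaffected streams need this period to become stationary.

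Huang [6] obtains optimal detection with a sparsity likelihood rule. Gong, Kipnis and Xie [5] apply higher criticism to p-values of CUSUM or generalized likelihood ratio scores, and show optimality for shifts of order $\sqrt{\log N}$. Their p-values use a null distribution that changes with time, and their delay is averaged over the pre-change observations.

Slow response from an unfavorable state is known in quality control as inertia, see Woodall and Mahmoud [18]. Lucas and Crosier [11] use head starts to speed up early detection. We know of no lower bound that measures the effect of inertia on pooled CUSUM rules as a class.

In this paper we provide such bounds, for rules that may use on every stream the CUSUM scores of all assumed mean shifts at once. In Section 2 we state the lower bounds. In Section 3 we attain them by voting, and find the shortest initial period after which pooling is fully optimal. In Section 4 we compute the worst-case delay of Chan's CUSUM rule. In Section 5 we give a recursive rule that needs no initial period. The proofs are in Sections 6–9.

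## 2. Detection delay lower bound for increasing rules

We use the model of [2]. Each stream $1\le n\le N$ belongs to $\mathcal N$ independently with probability $p$. Given $\mathcal N$, the observations $X_{nt}$, $t\ge1$, are independent $\mathrm N(\mu\mathbf I_{\{t\ge\nu,\,n\in\mathcal N\}},1)$, with $\mu>0$ fixed. We write $P_\nu$ and $E_\nu$ when the change-point is $\nu$, and $\mathrm{ARL}(T)=E_\infty T$. With $\mathcal F_t$ denoting the data up to time $t$, let
$$D_{N,K}(T)=\sup_{\nu\ge K}E_\nu(T-\nu+1\mid T\ge\nu),\qquad \bar D_N(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
Thus $D_N:=D_{N,1}$ is the delay of Pollak [14], and $\bar D_N\ge D_N$ is that of Lorden.

We require $\mathrm{ARL}(T)\ge\gamma$. Throughout, for some $0\le\zeta<1$ and $0<\beta<1-\zeta$,
$$\log\gamma=N^{\zeta+o(1)},\qquad \frac{\log\gamma}{\log\log N}\to\infty,\qquad p\sim N^{-\beta}.$$
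We abbreviate
$$z=1-\zeta,\qquad \tau=2\mu^{-2}\log N,\qquad \rho_0=(\sqrt z-\sqrt{z-\beta})^2.$$

By [2, Sections 2 and 3], the minimum of $D_N$ over all stopping rules tends to 1 if $\beta<z/2$. If $\beta>z/2$ it is asymptotic to $\rho\tau$, where
$$\rho=\begin{cases}\beta-z/2&\text{if } z/2<\beta\le 3z/4,\\ \rho_0&\text{if } 3z/4<\beta<z.\end{cases}$$
For $\zeta=0$, $\rho$ is the detection boundary of Ingster [7] and Donoho and Jin [3], and $\rho_0$ is the boundary of the max test [3]. We have $\rho_0>\rho$ when $z/2<\beta<3z/4$.

The CUSUM score of stream $n$ with assumed mean shift $\mu_0$ is given by
$$R_{n0}(\mu_0)=0,\qquad R_{nt}(\mu_0)=[R_{n,t-1}(\mu_0)+\mu_0X_{nt}-\mu_0^2/2]^+ .$$
We call the function $R_{nt}(\cdot)$ the *profile* of the stream. It lies in the space $\mathcal R$ of nonnegative continuous functions on $(0,\infty)$, which we order pointwise. A measurable subset of $\mathcal R$ or $\mathcal R^N$ is *increasing* if it contains every element that lies above one of its elements. An *increasing rule* is a stopping rule
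$$T=\inf\{t\ge1:(R_{1t},\dots,R_{Nt})\in A\},\qquad A\subset\mathcal R^N\text{ increasing}.$$
The set $A$ may depend on $N,p,\mu$ and $\gamma$, and need not treat the streams alike.

Sums of increasing transformations of CUSUM scores give increasing rules. So do sums of the largest scores, and higher criticism with a fixed reference distribution. The CUSUM scores can be replaced in each case by the generalized likelihood ratio scores $\sup_{\mu_0}R_{nt}(\mu_0)$. The window-limited rules of [2, 19] are not of this form. For an increasing rule zero profiles are the least favorable state, so $D_N(T)=\bar D_N(T)=E_1T$.

A *time-varying increasing rule* uses an increasing set $A_t$ at time $t$. It may also use head starts $R_{n0}\in\mathcal R$, with $R_{n0}(\mu_0)/\mu_0$ bounded in $\mu_0$.

**Theorem 1.** *Let $T$ be an increasing rule with $\mathrm{ARL}(T)\ge\gamma$.*

(a) *If $\beta<z/2$, then*
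$$\liminf_{N\to\infty}D_N(T)\ge\Big\lceil\frac{\beta}{z-2\beta}\Big\rceil .$$

(b) *If $z/2<\beta<z$, then*
$$\liminf_{N\to\infty}D_N(T)/\tau\ge\rho_0 .$$

*Both bounds hold for time-varying increasing rules, with $\bar D_N$ in place of $D_N$.*

By (a), immediate detection is lost at $\beta=z/3$ rather than at $z/2$. By (b), the ratio to the unrestricted optimum is unbounded as $\beta\downarrow z/2$.

We give some intuition for (b). Take $\nu=1$. At time $r\tau$, consider the streams whose standardized sum exceeds $y\sqrt{2\log N}$, where $y^2\le z$. About $N^{1-y^2}$ of them are unaffected, and about $N^{1-\beta-(y-\sqrt r)^2}$ are affected. An unrestricted rule needs the second number only to exceed the fluctuations of the first.

The CUSUM scores, however, are still rising from zero. One more step of pure noise increases the number of high scores by a proportion $N^{-o(1)}$, and an increasing rule must tolerate this. The affected streams must therefore outnumber the unaffected ones, which requires $r\ge\rho_0$.

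## 3. Optimal increasing rules

For an increasing set $U\subset\mathcal R$, let $\pi_\infty(U)=\lim_{t\to\infty}P_\infty\{R_{1t}\in U\}$. Let $\ell=\log(8\gamma)$ and define the voting rule
$$T_V(U)=\inf\Big\{t:\ \#\{n:R_{nt}\in U\}\ge N\pi_\infty(U)+\sqrt{2N\pi_\infty(U)\ell}+\ell\ \text{ or }\ R_{1t}(1)\ge\ell\Big\}.$$
The second alarm serves only to bound the run length when $\mathcal N$ is exceptionally small.

**Theorem 2.** *The rule $T_V(U)$ is increasing and has $\mathrm{ARL}\ge\gamma$.*

(a) *Let $\beta<z/2$, $k=\lfloor\beta/(z-2\beta)\rfloor+1$ and $\beta/k<c<z-2\beta$. If $U=\{R:R(\mu_0)>0\}$ with $\mu_0=\sqrt{8c\log N}$, then $\limsup D_N(T_V(U))\le k$.*

(b) *Let $z/2<\beta<z$. If $U=\{R:R(\mu_0)\ge z\log N\}$ with $\mu_0=\mu\sqrt{z/\rho_0}$, then $D_N(T_V(U))/\tau\to\rho_0$.*

**Remarks.** 1. By Theorems 1(a) and 2(a), the minimum delay of an increasing rule tends to $k$ when
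$$\frac{k-1}{2k-1}\,z<\beta<\frac{k}{2k+1}\,z,\qquad k=1,2,\dots.$$

2. Suppose that $\log\gamma=o(\log N)$. The max rule, which stops when $\max_n\sup_{\mu_0}R_{nt}(\mu_0)\ge b$, has ARL $\gamma$ for some $b\le[1+o(1)]\log N$. Under $P_1$, a given stream triggers it by time $r\tau$, $r<1$, with probability at least $N^{-\beta-(1-\sqrt r)^2+o(1)}$. Its delay is therefore at most $[\rho_0+o(1)]\tau$. So for $\beta>1/2$, no increasing way of pooling CUSUM scores improves on the max rule to first order.

Chan's CUSUM rule attains the delay $\rho\tau$, for $z/2<\beta\le3z/4$, when $\nu\ge(z-\beta)\tau$ [2, Theorem 3]. We now give the shortest initial period with this property.

**Theorem 3.** *Let $z/2<\beta<3z/4$ and $K_N/\tau\to\kappa\in[0,\infty)$. Let $D^*_N$ be the infimum of $D_{N,K_N}(T)$ over increasing rules with $\mathrm{ARL}(T)\ge\gamma$, and let*
$$\kappa^*=\tfrac32z-2\beta .$$

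(a) *If $\kappa\ge\kappa^*$, then $D_N^*/\tau\to\rho$.*

(b) *If $\kappa<\kappa^*$, then $\liminf D_N^*/\tau>\rho$.*

Since $\kappa^*=(z-\beta)-\rho$, the period in [2] can be shortened by exactly one optimal delay. The rule used for (a) votes on all the scores with $2\mu\le\mu_0\le4\mu$. We do not determine the limit of $D_N^*/\tau$ for $0<\kappa<\kappa^*$.

## 4. Worst-case delay of the extended Mei's stopping rule

Chan's CUSUM rule is
$$T_{\rm Mei}(p_0)=\inf\Big\{t:\sum_{n=1}^N\log[1+p_0(\lambda_Me^{R_{nt}(\mu_0)/2}-1)]\ge b\Big\},$$
with $\lambda_M>0$ fixed and $p_0$ a constant multiple of $[(\log\gamma)/N]^{1/2}$. For $z/2<\beta\le3z/4$ he selects $\mu_0=2\mu$.

**Theorem 4.** *Let $\mu_0=2\mu$ and $\mathrm{ARL}(T_{\rm Mei}(p_0))=\gamma$. Then $D_N(T_{\rm Mei}(p_0))/\tau\to\rho_M$, where*
$$\rho_M=\begin{cases}\beta/2&\text{if }\beta\le z/2,\\ \tfrac12\big(\rho+\sqrt{\rho^2+z^2/4}\big)&\text{if } z/2<\beta\le3z/4.\end{cases}$$

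The delay of this rule is thus logarithmic even where immediate detection is possible. Table 1 compares the constants. The entries are limits, and are not meant as approximations for moderate $N$.

| $\beta$ | $\downarrow0.5$ | 0.55 | 0.60 | 0.65 | 0.70 | 0.75 |
|---|---|---|---|---|---|---|
| Best rule | 0 | 0.100 | 0.200 | 0.300 | 0.400 | 0.500 |
| Best increasing rule | 0.172 | 0.217 | 0.270 | 0.334 | 0.409 | 0.500 |
| $T_{\rm Mei}(p_0)$ | 0.500 | 0.552 | 0.610 | 0.672 | 0.739 | 0.809 |

*Table 1. Limits of $\mu^2D_N/\log N$ when $\zeta=0$.*

## 5. Optimal detection using CUSUM scores as weights

The loss in Theorem 1 arises because low scores on unaffected streams count against a change. We avoid this by multiplying each transformed score by a fresh observation. Let $p_0=[(\log\gamma)/N]^{1/2}$ and
$$w_{nt}=\min\{p_0e^{R_{n,t-1}(\mu_0)/2},1\},\qquad T_W=\inf\Big\{t:\sum_{n=1}^N\big(w_{nt}X_{nt}+\tfrac12w_{nt}^2\big)\ge b\Big\},$$
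with $b=2(1+\log N)\log\gamma+\log(4\gamma)$. Like Mei's rule, $T_W$ stores one number per stream.

The transformation $p_0e^{R/2}$ is taken from [2]. The use of weights computed from past data goes back to the nonanticipating estimates of Lorden and Pollak [10] and Wang and Mei [17]. The sign of $\frac12w_{nt}^2$ is opposite to that in a likelihood ratio. This makes the unaffected streams harmless whatever their state.

**Theorem 5.** *The rule $T_W$ has $\mathrm{ARL}\ge\gamma$ for $N$ large.*

(a) *If $\beta<z/2$, then $\bar D_N(T_W)\to1$.*

(b) *Let $\mu_0=2\mu$ if $z/2<\beta\le3z/4$, and $\mu_0=\mu\sqrt{z/\rho}$ if $3z/4<\beta<z$. Then $\bar D_N(T_W)/\tau\to\rho$.*

## 6. Proof of Theorem 1

We first list the notation used in all the proofs.

1. A finite sequence $x=(x_1,\dots,x_h)$, with partial sums $s_0=0,s_1,\dots,s_h$, has profile $\mu_0\mapsto\max_{0\le j\le h}(\mu_0s_j-j\mu_0^2/2)$. Thus $R_{nt}$ is the profile of $(X_{nt},X_{n,t-1},\dots,X_{n1})$. We write $x\in U$ if the profile of $x$ is in $U$, and $a^{(m)}$ for $m$ copies of $a$.

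2. Under $P$, the variables $Y_1,Y_2,\dots$ are i.i.d. N(0,1), with partial sums $S_j$. We write $\bar\Phi(y)=P\{Y_1\ge y\}$.

3. For $0\le k\le h$, $\pi_{h,k}$ is the law of the profile of $(Y_j+\mu\mathbf I_{\{j\le k\}})_{j\le h}$. We let
$$\pi_h=\pi_{h,0},\qquad \alpha_{h,k}=(1-p)\pi_h+p\pi_{h,k},\qquad \Delta_h(U)=\pi_{h+1}(U)-\pi_h(U).$$
Under $P_\nu$, the profiles at time $t$ are i.i.d. with law $\alpha_{t,(t-\nu+1)^+}$.

A profile can only increase when partial sums are raised or entries are appended. It can only decrease when the entries of a consecutive block are replaced by their average. In particular $\pi_{h,k}$ is stochastically increasing in $h$ and $k$. By the maximal inequality for martingales,
$$\pi_h\{R(\mu_0)\ge y\}\le e^{-y}.\tag{6.1}$$

Below $k\le h=O(\log N)$, and all $o(1)$ terms are uniform in $U$. Write $\alpha=\alpha_{h,k}$ and $\pi=\pi_{h+1}$. We say that $(h,k)$ is *masked* if there is $\delta>0$ such that, with $\varepsilon=N^{-z/2-\delta}$ and $N$ large,
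$$\alpha(U)-\pi(U)\le\varepsilon\sqrt{\pi(U)[1-\pi(U)]}+\varepsilon^2\quad\text{for all increasing }U\subset\mathcal R.\tag{6.2}$$
This says that the change does little more to one stream than an extra step of noise does. We shall check it using
$$\alpha(U)-\pi(U)\le p\pi_{h,k}(U)-\Delta_h(U).\tag{6.3}$$

**Lemma 1.** *If $(h,k)$ is masked, then there is a constant $q$ such that, uniformly over increasing $A\subset\mathcal R^N$,*
$$\alpha^N(A)\le e^{o(\log\gamma)}\pi^N(A)^{1/q}.$$

**Proof.** By the Cauchy–Schwarz inequality, for some constant $C$ and all increasing $U$,
$$\alpha(U)\le e^{k\mu^2/2}\sqrt{\pi(U)}\le N^C\sqrt{\pi(U)}.\tag{6.4}$$
Let $q>2$, and let $g\ge0$ be a bounded increasing function on $\mathcal R$ with $\int g^qd\pi=1$. Put $m=\int g\,d\pi$ and $F(y)=\pi\{g>y\}$. Then
$$\int_0^\infty|y-m|F(1-F)\,dy\le\tfrac12\mathrm{Var}_\pi(g)\le\tfrac12(1-m^2)\le1-m .$$
Also
$$\varepsilon\sqrt{F(1-F)}\le|y-m|F(1-F)+\min\{\varepsilon,\varepsilon^2/|y-m|\}.$$
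Hence by (6.2),
$$\int_0^{N^\delta}\alpha\{g>y\}\,dy\le m+(1-m)+O(\varepsilon^2\log N)+\varepsilon^2N^\delta=1+O(N^{-z-\delta}).$$
By (6.4) and $F(y)\le y^{-q}$, the integral over $y>N^\delta$ is $O(N^{-z-\delta})$ when $q$ is large. By homogeneity, every bounded increasing $g\ge0$ satisfies
$$\|g\|_{L^1(\alpha)}\le[1+O(N^{-z-\delta})]\,\|g\|_{L^q(\pi)}.\tag{6.5}$$
If the right side vanishes, this follows from (6.4).

We now tensorize, as in proofs of hypercontractivity. The $L^q$ norm of a nonnegative increasing function over some of its coordinates is increasing in the others. So (6.5) can be applied to $\mathbf I_A$ one coordinate at a time. The product of the $N$ factors is $\exp[O(N^{\zeta-\delta})]=e^{o(\log\gamma)}$. $\square$

**Lemma 2.** *Let $(h,k)$ be masked and $\mathrm{ARL}(T)\ge\gamma$.*

(a) *If $T$ is increasing, then $E_\nu(T-\nu+1\mid T\ge\nu)\ge[1-o(1)](k+1)$ for $\nu=h-k+1$.*

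(b) *If $h=k$ and $T$ is time-varying increasing, then $\bar D_N(T)\ge[1-o(1)](k+1)$.*

**Proof.** (a) At multiples of $h+1$, the profiles dominate those computed from the last $h+1$ observations. These blocks are independent under $P_\infty$, so $\gamma\le(h+1)/\pi^N(A)$. By stochastic monotonicity and Lemma 1,
$$P_\nu\{T\le h\}\le h\,\alpha^N(A)\to0,$$
since $\log(h+1)=o(\log\gamma)$. This proves (a).

(b) Divide time into periods of length $L=2k+1$. Call a period active if $\pi^N(A_t)\ge2L/\gamma$ at one of its last $k$ times. Under $P_\infty$, whatever the past, an alarm occurs in an active period with probability at least $2L/\gamma$.

If every period whose last $k$ times can be reached were active, the ARL would be at most $\gamma/2$. So there is $\nu\ge2$ such that $P_\infty\{T\ge\nu\}>0$, and $\pi^N(A_t)<2L/\gamma$ for $\nu\le t<\nu+k$.

The first property implies that $0\notin A_t$ for $t<\nu$. With positive probability all profiles vanish at times $1,\dots,\nu-1$. On this event $T\ge\nu$, and the profiles then evolve as they do from zero under $P_1$. By Lemma 1, the conditional probability that $T<\nu+k$ is at most $\sum_{t=\nu}^{\nu+k-1}\alpha^N(A_t)\to0$. $\square$

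The next lemma shows that no increasing set can ignore the extra step.

**Lemma 3.** *For $U$ increasing, $0\le i\le h$ and $a\ge0$,*
$$P\{(Y_1,\dots,Y_i,a^{(h-i)})\in U\}\le\pi_i(U)+\frac{5h^{3/2}e^{(h-i)a^2/2}}{\bar\Phi(a+2)}\,\Delta_h(U).$$

**Proof.** We may assume that $m=h-i\ge1$. Fix a sequence $x$ of length $i$ with $x\notin U$ and $(x,a^{(m)})\in U$. Let $a_*=\inf\{y:(x,y^{(m)})\in U\}$. Appending nonpositive entries does not change a profile, so $0\le a_*\le a$.

Let $\bar Y$ be the average of $Y_{i+1},\dots,Y_h$. Consider the three independent events
$$\{a_*-1/m\le\bar Y<a_*\},\qquad\{S_{i+j}-S_i\le j\bar Y\text{ for all }j\le m\},\qquad\{Y_{h+1}\ge a_*+2\}.$$
Their probabilities are at least $(2\pi em)^{-1/2}e^{-ma^2/2}$, $1/m$ and $\bar\Phi(a+2)$. The second bound holds because some cyclic shift of the $m$ variables has the stated property, see Spitzer [16].

Suppose that all three events occur. The profile of $(x,Y_{i+1},\dots,Y_h)$ is at most that of $(x,\bar Y^{(m)})$, so it is not in $U$. The average $y$ of $Y_{i+1},\dots,Y_{h+1}$ exceeds $a_*$. The profile of $(x,Y_{i+1},\dots,Y_{h+1})$ is at least that of $(x,y^{(m+1)})$, so it is in $U$. Integrating over $x=(Y_1,\dots,Y_i)$ proves the lemma, as $\sqrt{2\pi e}<5$. $\square$

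### Case 1: $\beta<z/2$

By Lemma 2 it suffices to show that $(k,k)$ is masked for each fixed integer $1\le k<\beta/(z-2\beta)$. Let $U$ be increasing and $y=\pi_k(U)$. We may assume that $0\notin U$ and $y>0$, since otherwise (6.2) is trivial.

Let $a=\inf\{a':a'^{(k)}\in U\}\ge0$. Every sequence of length $k$ in $U$ has an entry at least $a$, so $y\le ke^{-a^2/2}$. Fix a small $\epsilon>0$. Lemma 3, with $i=0$ and slopes decreasing to $a$, gives the first bound below. Hölder's inequality gives the second:
$$\Delta_k(U)\ge C^{-1}y^{k+1+\epsilon},\qquad \pi_{k,k}(U)\le Cy^{1-\epsilon}.$$
Here $C$ depends only on $k,\mu$ and $\epsilon$.

Suppose that $\alpha(U)>\pi(U)$. Then by (6.3), $y=O(p^{1/(k+2\epsilon)})$. Hence $\pi(U)\le y+p\le\frac12$, and
$$\alpha(U)-\pi(U)\le Cpy^{1/2-\epsilon}\sqrt{\pi(U)}=O\big(p^{1+(1/2-\epsilon)/(k+2\epsilon)}\big)\sqrt{\pi(U)} .$$
The condition on $k$ is equivalent to $\beta(1+\frac1{2k})>z/2$. So (6.2) holds for $\epsilon$ small.

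### Case 2: $z/2<\beta<z$

Here $(h,k)$ is masked if, for some $\delta>0$ and all increasing $U$,
$$p\pi_{h,k}(U)\le N^{-\delta+o(1)}\big[\Delta_h(U)+N^{-z/2}\sqrt{\pi_h(U)}+N^{-z}\big].\tag{6.6}$$
Indeed, when $\pi(U)\le\frac12$, (6.2) follows from (6.3), with a smaller $\delta$. When $\pi(U)>\frac12$, it follows from $\alpha(U)-\pi(U)\le p[1-\pi(U)]$ and $\beta>z/2$.

Let $P_*$ be the law of $x=(Y_j+\mu\mathbf I_{\{j\le k\}})_{j\le h}$. Put $r=k/\tau$ and $H=h/\tau$. Rescale the partial sums of $x$ by $f(j/\tau)=s_j/(\mu\tau)$, and interpolate linearly. We call the numbers $j/\tau$ grid points. For a grid point $u\le r$ and $I,\sigma\ge0$, consider the bound
$$f(v)\le\sqrt{Iu}+\sigma(v-u)\quad\text{for }u\le v\le H,\tag{6.7}$$
and let
$$\eta(u,I,\sigma)=\max\{I+\sigma^2(H-u),\ (I+z)/2\}.$$

**Lemma 4.** *Let $G$ be an event that is determined by $(f(v))_{v\ge u}$, and on which (6.7) holds. Then for $U$ increasing, uniformly over $u$ and bounded $I$ and $\sigma$,*
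$$P_*(G\cap\{x\in U\})\le N^{\eta(u,I,\sigma)+o(1)}P_*(G)\big[\Delta_h(U)+N^{-z/2}\sqrt{\pi_h(U)}\big].$$

**Proof.** Let $i=u\tau$, and let $B$ be the vector of deviations of $x_1,\dots,x_i$ from their average. Since $i\le k$, the law of $B$ does not involve $\mu$. Moreover $B$ is independent of $G$. On $G$, the partial sums of $x$ are at most those of
$$x'=\big(B+\mu\sqrt{I/u},\ (\mu\sigma)^{(h-i)}\big),$$
where the first block is absent if $i=0$. Hence $P_*(G\cap\{x\in U\})\le P_*(G)Q$, with $Q=P_*\{x'\in U\}$.

If $i\ge1$, the average of $Y_1,\dots,Y_i$ exceeds $\mu\sqrt{I/u}$ with probability $N^{-I+o(1)}$, independently of the deviations. So by Lemma 3, also when $i=0$,
$$Q\le N^{I+o(1)}\pi_h(U)+N^{I+\sigma^2(H-u)+o(1)}\Delta_h(U).$$
Since $Q\le1$, the first term on the right can be replaced by its square root. $\square$

We now show that all but negligibly many paths are covered by Lemma 4. Take $h=k$, so that $H=r$. Note that $\rho_0$ is the root in $(0,z)$ of $2\sqrt{zr}-r=\beta$. Let $r$ converge to a number slightly below $\rho_0$, so that for some $\delta>0$ and $N$ large,
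$$z/2<\beta':=2\sqrt{zr}-r\le\beta-2\delta .$$
Define
$$\theta_0=\sqrt{z/r},\qquad\sigma_0=\sqrt{2\theta_0-1},\qquad\chi(\theta)=\theta^2-2(\theta-1)^2=2-(\theta-2)^2 .$$
Then
$$\beta'=\sigma_0^2r,\qquad z-\beta'=(\theta_0-1)^2r,\qquad 2\beta'-z=\chi(\theta_0)r>0.\tag{6.8}$$
In particular $1<\theta_0<2+\sqrt2$. With $0/0=0$, and with $s,s'$ ranging over grid points, let
$$J_u=\max_{u\le s\le s'\le r}\Big\{\frac{[f(s)-s]^2}{s}+\frac{[f(s')-f(s)-(s'-s)]^2}{s'-s}\Big\}.$$
Under $P_*$, the expression in braces times $2\log N$ is chi-squared with at most two degrees of freedom. Therefore
$$P_*\{J_u\ge y\}\le(k+1)^2N^{-y}.\tag{6.9}$$

**Lemma 5.** *If $f(r)\le\theta_0r$, then (6.7) holds for some grid point $u$, some $I\ge0$ and some $0\le\sigma\le\sigma_0$ such that*
$$I+\sigma^2(r-u)\le\sigma_0^2r+J_u,\tag{6.10}$$
$$I\le\chi(\theta_0)r+2J_u+\sigma_0^2/\tau.\tag{6.11}$$

**Proof.** Suppose first that $\theta_0\le2$. Let $\theta=f(r)^+/r$, and take $u=r$, $I=\theta^2r$, $\sigma=0$. Then $J_u\ge(\theta-1)^2r$. The two inequalities follow from $2\theta-1\le\sigma_0^2$ and $\chi(\theta)\le\chi(\theta_0)$.

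Now let $\theta_0>2$, and let $s$ be the first maximizer of $f(v)-\sigma_0v$. If $s=0$, take $u=I=0$ and $\sigma=\sigma_0$. If $s>0$, there are two sub-cases.

(i) $f(s)\le\theta_0s$. Let $\theta=f(s)/s\in(\sigma_0,\theta_0]$ and $\sigma=\sigma_0$. The path lies below the line $v\mapsto(\theta-\sigma)s+\sigma v$. So for any $0<u\le s$, (6.7) holds with
$$I=(\theta-\sigma)^2s^2/u+2\sigma(\theta-\sigma)s+\sigma^2u .$$
Take first $u=\lambda s$, where
$$\lambda=\frac{(\theta-\sigma)^2}{(\theta-\sigma)^2+2(\theta_0-\theta)} .$$
Since $\sigma^2=2\theta_0-1$, this gives $I=(\theta-1)^2s+\sigma^2u$. As $J_u\ge(\theta-1)^2s$, (6.10) follows.

We have $\theta_0-\sigma=(\sigma-1)^2/2\le1$. The denominator of $\lambda$ is therefore at most $2(\theta-\sigma)+2(\theta_0-\theta)\le2$, and $1-\lambda\ge\theta_0-\theta$. Since $\sigma^2\ge\theta_0+\theta-2$,
$$\sigma^2(1-\lambda)\ge(\theta_0-1)^2-(\theta-1)^2 .$$
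Hence
$$I-2J_u\le[\sigma^2\lambda-(\theta-1)^2]s\le[\sigma^2-(\theta_0-1)^2]s=\chi(\theta_0)s\le\chi(\theta_0)r.$$
Finally round $u$ up to the grid. This keeps $u\le s$, does not increase the left side of (6.10), and increases $I$ by at most $\sigma_0^2/\tau$.

(ii) $f(s)>\theta_0s$. The point $s$ is a vertex of the least concave majorant of $f$. Let $u$ be the last vertex with $f(u)>\theta_0u$, so that $s\le u<r$. Let $u'$ be the next vertex, and let $\sigma'\le\sigma_0$ be the slope between the two. Put $\theta=f(u)/u$, $I=\theta^2u$ and $\sigma=\max(\sigma',0)$. Then (6.7) holds, and
$$J_u\ge(\theta-1)^2u+(\sigma'-1)^2(u'-u)=I+\sigma'^2(u'-u)-[2f(u')-u'].$$
As $f(u')\le\theta_0u'$, we have $2f(u')-u'\le\sigma_0^2u'$. Together with $\sigma^2(r-u)\le\sigma'^2(u'-u)+\sigma_0^2(r-u')$, this gives (6.10). Since $\theta>\theta_0>2$,
$$I-2J_u\le\chi(\theta)u\le\chi(\theta_0)r,$$
which gives (6.11). $\square$

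By (6.8) and (6.9),
$$pP_*\{J_0>z-\beta'\}\le N^{-z-2\delta+o(1)}.$$
Suppose that $J_0\le z-\beta'$. Then $f(r)\le\theta_0r$, so Lemma 5 applies. By (6.8), the triple that it provides has $I\le z$ and $\eta(u,I,\sigma)\le\beta'+J_u+o(1)$.

Round $I$ and $\sigma$ up to multiples of $1/\log N$. This preserves (6.7) and changes $\eta$ by $o(1)$. So $\{J_0\le z-\beta'\}$ is covered by $O(\log^3N)$ events of the form
$$G=\{(6.7)\text{ holds and }\beta+J_u\ge\eta(u,I,\sigma)+\delta\}.$$
By (6.9), each has $pP_*(G)\le N^{-\eta(u,I,\sigma)-\delta+o(1)}$. Summing the bound of Lemma 4 over these events gives (6.6). Theorem 1(b) now follows from Lemma 2. $\square$

## 7. Proof of Theorem 2

By Bernstein's inequality and (6.1), the alarm condition of $T_V(U)$ has $P_\infty$-probability at most $1/(4\gamma)$ at each time. Hence $P_\infty\{T_V(U)<2\gamma\}\le\frac12$, and the ARL is at least $\gamma$.

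**Lemma 6.** *Let $1\le k\le h=O(\log N)$ and $y=\pi_\infty(U)$. Suppose that for some $\delta>0$ and $N$ large,*
$$p\pi_{h,k}(U)-py-[y-\pi_h(U)]\ge N^\delta\big(N^{-z/2}\sqrt y+N^{-z}\big).\tag{7.1}$$
*Then $D_{N,h-k+1}(T_V(U))\le k+o(1)$.*

**Proof.** Write $T=T_V(U)$. Let $\nu\ge h-k+1$ and $\nu_0=\nu-h+k$. Count the streams whose profile, computed from times $\nu_0,\dots,\nu+k-1$ only, lies in $U$. This count is Binomial$(N,\alpha_{h,k}(U))$, and it is at most the number of votes at time $\nu+k-1$. Let $B$ be the event that it is below the voting threshold.

Put $\Gamma=N[\alpha_{h,k}(U)-y]$, which is at least $N$ times the left side of (7.1). The threshold is then at most $Ny+\Gamma/2$, so by Chernoff's bound,
$$P_\nu(B)\le\exp\Big[-\frac{\Gamma^2}{8(Ny+\Gamma)}\Big]\le\exp(-N^{\zeta+\delta}/16).$$

The event $B$ is independent of $\{T\ge\nu_0\}$. The latter event is decreasing in the observations, and each alarm condition is increasing. By Harris's inequality,
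$$P_\infty\{T\ge\nu\mid T\ge\nu_0\}\ge1-h/(4\gamma)\ge\tfrac12 .$$
Hence $P_\nu(B\mid T\ge\nu)\le2P_\nu(B)$.

From any state, $\lceil2\ell\rceil$ consecutive observations above 1 on the first stream force an alarm. The expected further delay on $B$ is therefore at most $\gamma^{O(1)}$, and $\gamma^{O(1)}P_\nu(B)\to0$. $\square$

We apply Lemma 6 with $h=k$.

(a) Let $a=\mu_0/2=\sqrt{2c\log N}$. A sequence is in $U$ exactly when $s_j>aj$ for some $j$. Since $P\{S_j>aj\}\le N^{-cj}$,
$$y=O(N^{-c}),\qquad y-\pi_k(U)=O(N^{-c(k+1)}).$$
Also $\pi_{k,k}(U)\ge\bar\Phi(a-\mu)$, and $N^c\bar\Phi(a-\mu)\to\infty$. As $ck>\beta$, the left side of (7.1) is at least $N^{-\beta-c}$ for $N$ large. Since $c<z-2\beta$, (7.1) holds.

(b) By (6.1), $y\le N^{-z}$. Let $\theta=\sqrt{z/\rho_0}$ and $k=r\tau$. A sequence of length $k$ is in $U$ if $f(r)\ge\theta(r+\rho_0)/2$. Hence
$$\pi_{k,k}(U)\ge N^{-d(r)^2+o(1)},\qquad d(r)=\frac{\theta(r+\rho_0)}{2\sqrt r}-\sqrt r .$$
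We have $d(\rho_0)=\sqrt{z-\beta}$ and $d'(\rho_0)<0$. So if $r$ converges to a number slightly above $\rho_0$, then for some $\delta>0$,
$$p\pi_{k,k}(U)\ge N^{-z+2\delta}.\tag{7.2}$$
This gives (7.1). The matching lower bound is Theorem 1(b). $\square$

## 8. Proof of Theorem 3

Let $h=K_N+k-1$, so that $H=r+\kappa+o(1)$. Note that $\rho=\beta-z/2$ and $\kappa^*=\beta-3\rho$. Let $P_{**}$ be defined as $P_*$, with $2\mu$ in place of $\mu$ as the mean shift. By the Cauchy–Schwarz inequality, for any event $B$,
$$pP_*(B\cap\{x\in U\})\le N^{-z/2+r-\rho+o(1)}\sqrt{P_{**}(B)\,\pi_h(U)} .\tag{8.1}$$

**Proof of (a).** If $\lim r<\rho$, then (8.1) gives (6.6), and the lower bound follows from Lemma 2(a).

For the upper bound, let $r$ converge to a number slightly above $\rho$, and let
$$U=\{R:R(\mu_0)\ge k\mu_0(2\mu-\mu_0/2)\text{ for all }2\mu\le\mu_0\le4\mu\}.$$
A sequence is in $U$ if and only if, for every $a\in[\mu,2\mu]$, there is $j$ with $s_j\ge2\mu k+a(j-k)$. Taking $j=k$ gives $\pi_{h,k}(U)\ge N^{-r+o(1)}$. Taking $\mu_0=2\mu$ in (6.1) gives $\pi_\infty(U)\le N^{-4r}$. We claim that
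$$\pi_\infty(U)-\pi_h(U)\le N^{-4r-\kappa+o(1)}.\tag{8.2}$$

Suppose that $(Y_1,\dots,Y_h)\notin U$, but that a longer initial segment is in $U$. There is $a_1\in[\mu,2\mu]$ such that $S_j<2\mu k+a_1(j-k)$ for all $j\le h$. Let
$$a=\min_{0\le i<k}\frac{2\mu k-S_i}{k-i}\in(a_1,2\mu],$$
and let $i$ attain the minimum. For slopes in $[a_1,a)$, the condition defining $U$ can be met only by some $j>h$. Letting the slope increase to $a$, we find $j>h$ with $S_j\ge2\mu k+a(j-k)$, that is, $S_j-S_i\ge a(j-i)$. Therefore
$$\frac{S_i^2}{i}+\frac{(S_j-S_i)^2}{j-i}\ge\frac{S_i^2}{i}+a^2(k-i)+\mu^2(j-k)\ge4\mu^2k+\mu^2(j-k).$$
The last step is the Cauchy–Schwarz inequality, applied to $S_i+a(k-i)=2\mu k$. Summing chi-squared tails over $i<k$ and $j>h$ proves (8.2).

We have $\beta+r<4r+\kappa$ because $\kappa\ge\beta-3\rho$, and $\beta+r<2r+z/2$ because $r>\rho$. Also $\beta+r<z$ for $r$ near $\rho$, because $\beta<3z/4$. So (7.1) holds, and Lemma 6 completes the proof. $\square$

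**Proof of (b).** Fix a small $\epsilon>0$. Let $\sigma=1+\epsilon$, and let $u$ be $(1-\epsilon)r$ rounded up to the grid. Let $G$ be the event that $f(r)\ge(2-\epsilon^3)r$ and
$$f(v)\le(2+\epsilon^3)r+\sigma(v-r)\quad\text{for }u\le v\le H .$$
On $G$, (6.7) holds with
$$I=\frac{(2-\epsilon-\epsilon^2+\epsilon^3)^2}{1-\epsilon}\,r+o(1)=[4-3\epsilon^2+O(\epsilon^3)]r+o(1).$$
Moreover $pP_*(G)\le N^{-\beta-(1-\epsilon^3)^2r+o(1)}$.

At $r=\rho$, the limits of the two terms that define $\eta$ are
$$4\rho+\kappa+O(\epsilon)\qquad\text{and}\qquad\beta+\rho-\tfrac32\epsilon^2\rho+O(\epsilon^3).$$
Since $\kappa<\beta-3\rho$, we can fix $\epsilon$ so that both are smaller than $\beta+(1-\epsilon^3)^2\rho$. The strict inequalities persist for $r$ slightly above $\rho$. By Lemma 4, the contribution of $G$ to $p\pi_{h,k}(U)$ then satisfies the bound (6.6).

Under $P_{**}$ the mean of $f(v)$ is $2\min(v,r)$, and $G$ occurs if $f$ stays within $\epsilon^3r$ of its mean. So $P_{**}(G^c)\le2N^{-\epsilon^6r^2/H}$. By (8.1), the contribution of $G^c$ also satisfies (6.6) for $r$ slightly above $\rho$. Hence $(h,k)$ is masked with $\lim r>\rho$, and Lemma 2(a) applies. $\square$

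## 9. Proofs of Theorems 4 and 5

Let $k/\tau\to r>0$ and write $R=R(2\mu)$. Under $\pi_{k,k}$, $R$ has the law of $2\mu\max_{0\le j\le k}S_j$. For $y>0$, its tail at $y\log N$ is between one and two times $\bar\Phi(y\log N/(2\mu\sqrt k))=N^{-y^2/(16r)+o(1)}$. Let $p_1=N^{-z/2+o(1)}$ and
$$g=\log[1+p_1(e^{R/2}-1)].$$
Integrating the tail gives
$$\int g\,d\pi_{k,k}=N^{-\psi(r)+o(1)},\qquad\int g^2d\pi_{k,k}\le N^{-\psi(r)+o(1)},\tag{9.1}$$
where
$$\psi(r)=\min_{0\le y\le z}\Big[\frac{z-y}2+\frac{y^2}{16r}\Big]=\begin{cases}z/2-r&\text{if } r\le z/4,\\ z^2/(16r)&\text{if } r>z/4.\end{cases}$$
The first relation in (9.1) also holds with $\min(p_1e^{R/2},1)$ in place of $g$. The function $\psi$ is strictly decreasing.

**Proof of Theorem 4.** Subtracting a constant from each summand, we can write the rule as $T=\inf\{t:\sum_ng(R_{nt})\ge b\}$, with $p_1=p_0\lambda_M/[1+p_0(\lambda_M-1)]$. Let $m_j=\int g\,d\pi_j$ and $m_\infty=\lim_j m_j$. We first show that
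$$m_{k+1}-m_k\ge N^{-z/2-r+o(1)},\qquad m_\infty-m_k\le N^{-z/2-r+o(1)}.\tag{9.2}$$
Lemma 3, with $i=0$ and $a=\mu+1/(\mu k)$, gives $\Delta_k\{R>y\}\ge N^{-r+o(1)}$ uniformly over $0\le y\le1$. Integrating against the derivative of $g$ gives the first bound. The second follows from
$$m_\infty-m_k\le p_1\sum_{j>k}Ee^{\mu S_j-j\mu^2}=p_1\sum_{j>k}e^{-j\mu^2/2}.$$

With $V=e^g-1$, both $g^2$ and $V-g$ are at most $\min(V,V^2)$. By (6.1), $\pi_j\{V>y\}\le p_1^2/y^2$. So uniformly in $j$,
$$\int g^2d\pi_j\le N^{-z+o(1)},\qquad\log\int e^gd\pi_j\le m_\infty+N^{-z+o(1)}.\tag{9.3}$$

The constant $\rho_M$ is the root of $\beta+\psi(r)=z/2+r$, and $\rho_M\le(1+\sqrt5)z/8<z/2$. We take $r<z/2$, so that $N^{1-z/2-r}$ exceeds $N^\zeta$ by a power of $N$.

Suppose that $r<\rho_M$, and let $\Gamma=N(m_{k+1}-m_k)$. By (9.1)–(9.3), the statistic has variance at most $\Gamma$ under both $\pi_{k+1}^N$ and $\alpha_{k,k}^N$. Its mean under the latter is at most $Nm_k+o(\Gamma)$. As in Lemma 2(a), the alarm set has $\pi_{k+1}^N$-probability at most $(k+1)/\gamma\to0$. By Chebyshev's inequality, $b\ge Nm_k+\Gamma/2$. A second application gives $P_1\{T\le k\}=O(k/\Gamma)\to0$.

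Suppose that $r>\rho_M$, and now let $\Gamma=Np\int g\,d\pi_{k,k}$. By (9.3), Markov's inequality and $\mathrm{ARL}(T)=\gamma$,
$$b\le Nm_\infty+N^{\zeta+o(1)}+\log(4\gamma)\le Nm_k+o(\Gamma).$$
Under $\alpha_{k,k}^N$ the statistic has mean $Nm_k+[1-o(1)]\Gamma$, because $m_k=O(p_1)$ and $\psi(r)<z/2$. Its summands are independent and nonnegative, and their second moments add up to at most $N^{o(1)}\Gamma$. By the lower-tail inequality for such sums [12],
$$P_1\{T>k\}\le\exp(-N^{-o(1)}\Gamma)=o(1/\gamma).$$
Since the rule is increasing, $D_N(T)=E_1T\le k+\gamma P_1\{T>k\}=k+o(1)$. $\square$

**Proof of Theorem 5.** Let $W_t=\sum_n(w_{nt}X_{nt}+\frac12w_{nt}^2)$. By (6.1), $E_\infty w_{nt}^2\le p_0^2(1+\log N)$ for $N$ large. Since $e^y\le1+2y$ on $[0,1]$,
$$E_\infty e^{W_t}=\big(E_\infty e^{w_{1t}^2}\big)^N\le\exp[2(1+\log N)\log\gamma].$$
So $P_\infty\{W_t\ge b\}\le1/(4\gamma)$, and the ARL is at least $\gamma$.

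For $t\ge\nu$ we have the identity
$$E_\nu(e^{-W_t}\mid\mathcal F_{t-1},\mathcal N)=\exp\Big(-\mu\sum_{n\in\mathcal N}w_{nt}\Big),$$
in which the unaffected streams do not appear. Take $t=\nu+k$ with $k\ge0$. Each weight is at least the weight computed from the $k$ post-change observations alone. Let
$$\bar w=\int\min\{p_0e^{R(\mu_0)/2},1\}\,d\pi_{k,k}.$$
Since $1-e^{-\mu w}\ge(1-e^{-\mu})w$ on $[0,1]$,
$$P_\nu\{W_{\nu+k}<b\mid\mathcal F_{\nu-1}\}\le\exp[b-(1-e^{-\mu})Np\bar w].\tag{9.4}$$

Given $\mathcal F_{t-1}$ and $\mathcal N$, $W_t$ is normal, with positive mean and with variance at least $Np_0^2=\log\gamma$. From any state, the expected time to an alarm is therefore at most $1/\bar\Phi(b/\sqrt{\log\gamma})=\exp(N^{\zeta+o(1)})$. As $b=N^{\zeta+o(1)}$, (9.4) shows that $\bar D_N(T_W)\le k+1+o(1)$ whenever
$$p\bar w\ge N^{-z+\delta}\quad\text{for some }\delta>0.\tag{9.5}$$

If $\beta<z/2$, then (9.5) holds with $k=0$, as $\bar w=p_0$. If $z/2<\beta\le3z/4$, it holds for $r>\rho$, since $\bar w=N^{-\psi(r)+o(1)}$ and $\psi(\rho)=z-\beta$. If $3z/4<\beta<z$, it holds for $r$ slightly above $\rho$ by (7.2). The matching lower bound is that of [2], recalled in Section 2. $\square$
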